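# An asymptotic characterisation of nonsupported points for the $p$-objective assignment problem with random integer costs of range slightly above $n^{1/p}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $n\times n$ assignment problem with a fixed number $p\ge2$ of objectives and independent costs uniform in $\{0,\dots,r\}$. We assume $n^{1/p}(\log n)^C\le r+1\le n^{1/p+\delta}$, for a large constant $C$ and a small constant $\delta>0$ depending on $p$.

We prove that, with high probability and apart from a vanishing fraction, the nondominated points are the minimal integer points of the polyhedron defined by the supported points. Their number is asymptotic to $\sigma^{p-1}$, where $\sigma$ is the minimum of the sum of the objectives. Almost all of them are nonsupported and come after superpolynomially many assignments in every weighted sum ranking. A deterministic polynomial time procedure based on alternating paths nevertheless finds an efficient solution for almost all of them.

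*Keywords:* Multi-objective combinatorial optimization; Two phase method; Assignment problem; Random instances; Ranking

## 1. Introduction

The two phase method of Ulungu and Teghem [1] first computes the supported nondominated points by weighted sums, and then searches for the nonsupported ones. Przybylski, Gandibleux and Ehrgott carried out this search by ranking assignments, for two objectives in [2] and for more in [3]. They point out in [3] that the nonsupported solutions lack a characterisation from which an algorithm could be derived. Their test instances have independent costs uniform in $\{0,\dots,r\}$. They report a rapid growth of the number of nondominated points with $n$, and expect a growth with $r$ as well.

In this paper we address both issues for that model, in a range of $r$ just above the threshold at which the problem ceases to be trivial. In this range the supported points determine almost all the others. This gives an asymptotic formula for their number and a procedure that needs no enumeration of dominated solutions.

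Earlier estimates of the number of nondominated points mostly concern continuous costs. Beier and Vöcking [4], Röglin and Teng [5] and Brunsch and Röglin [6] give polynomial upper bounds for arbitrary feasible sets. Goyal and Rademacher [7] give lower bounds for particular ones. These bounds do not determine the order of growth for assignments. Small integrality gaps are known for random integer programmes whose only constraints are a few random inequalities [8,9]. For matchings with several budgets, the rounding method of Grandoni et al. [10] loses a few edges, whereas we must attain prescribed objective values exactly with a perfect matching. For polynomially bounded costs, the algebraic method of Mulmuley et al. [11] computes the nondominated set in randomized polynomial time, but it does not describe that set.

Some of our tools come from single objective problems. Conditioning on an optimal basis is due to Dyer et al. [12], and Mordant [13] uses a dual solution selected by shortest paths. Dual variables are bounded through short alternating paths by Frieze and Sorkin [14]. Aldous and Percus [15] study near-optimal solutions by perturbing the objective.

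Let $X$ be the set of assignments, that is, the perfect matchings between $n$ rows and $n$ columns. Each edge $e=(i,j)$ has a cost vector $c(e)=(c^1(e),\dots,c^p(e))$. These vectors are independent and uniform in $\{0,\dots,r\}^p$. The problem is

$$\min\Big\{z(x)=\sum_{e\in x}c(e):x\in X\Big\}.\tag{pAP}$$

We write $Y=z(X)$ and $P=\operatorname{conv}Y+\mathbb R^p_{\geqq}$, where $\mathbb R^p_{\geqq}$ is the nonnegative orthant. The $k$th unit vector is $e^k$. For $y\in\mathbb R^p$, the vector of the first $p-1$ coordinates is $y'$.

**Definition 1.** A point $y\in S\subset\mathbb R^p$ is *nondominated* in $S$ if no other point of $S$ is at most $y$ in every coordinate. The nondominated points of $Y$ form the set $Y_N$, and their preimages are the *efficient solutions*. A point of $Y_N$ is *supported* if it minimizes a positively weighted sum over $Y$. The nondominated points of $P\cap\mathbb Z^p$ form the set $Z_N$.

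The vertices of $P$ are supported, so $Z_N$ is determined by Phase 1.

Section 2 states the result. Section 3 studies the edges of small reduced cost, and Section 4 shows that they form many cheap alternating paths. In Section 5 these paths are used to attain prescribed objective vectors. The nondominated points are counted in Section 6.

## 2. The two phase method: from supported to nonsupported points

In general $Y_N$ and $Z_N$ differ.

**Example 1.** For $C^1=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $C^2=\begin{pmatrix}1&0\\0&1\end{pmatrix}$ we have $Y_N=\{(0,2),(2,0)\}$, while $Z_N$ also contains $(1,1)$.

Define

$$s=\frac{r+1}{n^{1/p}},\qquad m=\lfloor s^{1/30}\rfloor,\qquad \sigma=\min_{x\in X}\sum_{k=1}^p z_k(x).$$

**Theorem 1.** *Let $p\ge2$ be fixed and let $\delta=10^{-4}p^{-2}$. There is a constant $C=C(p)$ with the following property. If*

$$(\log n)^C\le s\le n^\delta,\tag{1}$$

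*then, with probability tending to $1$, there is a set $G\subset Y_N\cap Z_N$ such that*

*(i) each of $|G|$, $|Y_N|$ and $|Z_N|$ equals $(1+o(1))\,\sigma^{p-1}$;*

*(ii) every $y\in G$ is the image of at least $2^{m/2}$ efficient solutions, and a deterministic polynomial time algorithm finds one of them from $y$ and the costs;*

*(iii) for every $y\in G$ and every nonzero $\mu\in\mathbb R^p_{\geqq}$, at least $2^{m/2}$ assignments $x$ satisfy $\mu^Tz(x)<\mu^Ty$.*

For independent bounded nonnegative costs with $\Pr(\text{cost}\le t)\sim t^p$ as $t\to0$, the optimal assignment cost divided by $n^{1-1/p}$ converges in probability to a constant $\beta_p>0$ [16,17]. The sum of $p$ independent uniform variables on $[0,1]$, divided by $(p!)^{1/p}$, has such a distribution. Our costs are the integer parts of uniform variables on $[0,r+1)$, and taking integer parts changes $\sigma$ by at most $pn$. This gives the first assertion below. The others follow from (iii).

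**Corollary 1.** *Under (1), with probability tending to $1$,*

$$|Y_N|=(1+o(1))\Big((p!)^{1/p}\beta_p\;r\,n^{1-1/p}\Big)^{p-1}.$$

*The supported points form a vanishing fraction of $Y_N$. Any method that obtains the nonsupported points by ranking the assignments for weighted sums lists at least $2^{m/2}$ assignments, whichever weights it uses.*

The last bound is superpolynomial throughout (1). It is $\exp(n^{\Omega(1)})$ when $s$ is a positive power of $n$.

The lower end of (1) is best possible up to the logarithmic factor. If $n\ge2(r+1)^p\log n$, then with high probability the edges of cost zero contain an assignment [18], and $Y_N=\{0\}$. Thus, for large $r$, the size of $Y_N$ falls from $r^{p(p-1)-o(1)}$ to $1$ while $n$ grows by a polylogarithmic factor.

The proof uses the parameters

$$Q=m^3,\quad B=\lceil s^{p+1}\rceil,\quad R=\lfloor nB^{-30}\rfloor,\quad L=\log^5n,\quad T=\log^{p+2}n.$$

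By (1), $B^{60p}\le n^{0.01}$ for large $n$.

We write $a\lesssim b$ if $a\le b(\log n)^{O(1)}$, with constants depending only on $p$. We write $\tilde O(b)$ for a quantity of maximum norm $\lesssim b$. The constant $C$ is chosen last, so that all these logarithmic factors are below $s^{1/1000}$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in its parameters. Polynomially many such events therefore hold simultaneously. Functions on edges are extended additively to edge sets.

## 3. The edges of small reduced cost

**Definition 2.** A positive weight vector $\lambda$ is *balanced* if $\prod_k\lambda_k=s^{-p}$ and $\lambda_k/\lambda_l\le T^{3p^2}$ for all $k,l$. It is *admissible* if, in addition,

1. it is proportional to an integer vector with entries at most $n^{2p}$, and
2. for $q=1,\dots,Q$, the distance of $q\lambda_1/\lambda_p$ from the nearest integer exceeds $Q^{-3}$.

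There are polynomially many admissible vectors. Balanced vectors satisfy $1/s\lesssim\lambda_k\lesssim1/s$.

Fix a balanced $\lambda$. Let $w(e)=\lambda^Tc(e)$ and $F(\lambda)=\min_{x\in X}w(x)$. Comparing unit cubes with simplices gives

$$\frac{t^p}{p!\,n}\le\Pr(w(e)<t)\le\Pr(w(e)\le t)\le\frac{(t+1)^p}{p!\,n}\qquad(0\le t\le3L).\tag{2}$$

An *optimal dual solution* $(u,v)$ satisfies $u_i+v_j\le w(i,j)$ on all edges, with equality on some assignment. Let $\bar u$ and $\bar v$ be the $(\lfloor n/2\rfloor+1)$th smallest entries of $u$ and $v$.

**Lemma 1.** *There is a constant $K$ such that the following hold w.o.p.*

*(i) Every vertex is incident with $\tilde O(1)$ edges with $w(e)\le L$.*

*(ii) For every cost matrix $\hat w$ with $-1\le\hat w\le w$, every optimal dual solution satisfies $u_i+v_j\le L/2$ for all $i,j$.*

*(iii) Every optimal dual solution for $w$ satisfies $0\le\bar u+\bar v\le K$ and*

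$$\max_j(v_j-\bar v)\le L,\qquad\sum_j(v_j-\bar v)_+^p\le Kn\log\log n,\tag{3}$$

*and the same inequalities hold for $u$.*

**Proof.** (i) This follows from (2) and Chernoff's bound.

(ii) Consider the graph of edges with $w(e)\le\log^3n$. Its edge probability is at least $\log^3n/n$. By a union bound, w.o.p. every set of $a\le n/4$ rows or columns has at least $2a$ neighbours, and any $n/4$ rows are joined to any $n/4$ columns.

If a set of rows has $u\ge t$, then its neighbours have $v\le\log^3n-t$. The rows optimally assigned to these neighbours have $u\ge t-\log^3n-1$. Starting from row $i$, we thus find $n/4$ rows with $u\ge u_i-O(\log^4n)$. In the same way we find $n/4$ columns with $v\ge v_j-O(\log^4n)$. An edge between the two sets gives $u_i+v_j\le O(\log^4n)$.

(iii) Some assigned pair has $u_i\le\bar u$ and $v_j\le\bar v$. Hence $\bar u+\bar v\ge0$, and $v_j-\bar v\le v_j+\bar u\le L/2$ for all $j$.

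Let $K_0$ be a large constant. By (2) and a union bound over $4^n$ pairs of sets, w.o.p. any $n/2$ rows and any $K_0n/t^p$ columns are joined by an edge with $w(e)<t$, for each integer $1\le t\le L$. Consequently at most $K_0n/t^p$ columns have $v_j+\bar u\ge t$. Taking $t^p>2K_0$ bounds $\bar u+\bar v$ by a constant. Summing over $t$ bounds the sum in (3) by $O(n\log L)$. The argument for $u$ is symmetric. □

Until the end of Section 5, $\lambda$ is admissible and $\eta=\lambda_p/Q$.

A *rooted tree* consists of an assignment and, for each column $j\ne1$, an edge from the row assigned to $j$ to another column, called the parent of $j$. We require that following parents always leads to column 1.

**Definition 3.** A *skeleton* is a set $E$ of edges, together with their cost vectors, for which there are $u,v$ with the following properties.

1. The *reduced cost* $\bar w(i,j)=w(i,j)-u_i-v_j$ lies in $[0,\eta]$ on $E$.
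2. The *tight* edges, those with $\bar w=0$, contain a rooted tree.

An instance *has* this skeleton if it has the given costs on $E$ and $\bar w>\eta$ outside $E$.

**Lemma 2.** *Every instance has exactly one skeleton, and the skeleton determines all sums $u_i+v_j$. A given skeleton has probability*

$$(r+1)^{-p|E|}\prod_{(i,j)\notin E}\Pr\big(w(i,j)>u_i+v_j+\eta\big).\tag{4}$$

*Given the skeleton, the cost vectors outside $E$ are independent, each uniform subject to $\bar w>\eta$.*

**Proof.** Take an optimal assignment. If row $i$ is assigned to column $j$, give the arc from $j$ to column $h$ the length $w(i,h)-w(i,j)$. There is no negative cycle. Let $-v_j$ be the distance from $j$ to column 1, and let $u_i=w(i,j)-v_j$. This is an optimal dual solution, and a shortest path tree yields a tight rooted tree. So a skeleton exists.

Now let $(u,v)$ and $(u^*,v^*)$ each have a tight rooted tree, and let each have nonnegative reduced costs on the other tree. Normalize them by $v_1=v_1^*$. Comparing the costs of the two assignments shows that both are tight for both solutions. If $h$ is the parent of $j$ in the first tree, it follows that $v^*_j-v_j\ge v^*_h-v_h$. Hence $v^*\ge v$, and equality follows by symmetry. This proves uniqueness.

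Having a given skeleton imposes a separate condition on each edge, which gives the remaining assertions. □

Under Lemma 1, the graph $E$ has degrees $\tilde O(1)$, and $c(e)=\tilde O(s)$ on $E$.

We shall also need edges outside $E$ with prescribed costs and small reduced cost. These can exist only if $u_i+v_j$ is not too small. Call row $i$ *high* if $u_i\ge\bar u+1$, and column $j$ *high* if $v_j\ge\bar v+1$. A high row and a high column satisfy $u_i+v_j\ge2$.

The *frame* of a skeleton consists of $E$ and the values $\bar w(e)$ and $c'(e)$ for $e\in E$. Suppose we add the same integer $k$ to $c^p$ on all edges of $E$ in row $i$, staying in $\{0,\dots,r\}$. The result is a skeleton with the same frame and the same $v$, in which $u_i$ has increased by $k\lambda_p$. The skeletons related by such operations form a *row class*. *Column classes* are defined in the same way. The set of high rows is constant on each column class.

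**Lemma 3.** *There is $\gamma\gtrsim1$ with the following property. Let weights $\varphi_i\in[0,1]$ on the rows be determined by the row class. Then w.o.p., if $\sum_i\varphi_i\ge\gamma^{-1}\log^2n$, the high rows have total weight at least $\gamma\sum_i\varphi_i$. The same holds for columns and column classes.*

**Proof.** Condition on a row class in which $v$ satisfies (3). By (4), the $u_i$ are independent. Each ranges over an arithmetic progression with difference $\lambda_p$, and its values have relative weights

$$\prod_{j:(i,j)\notin E}\Pr\big(w(i,j)>u_i+v_j+\eta\big)\le1.$$

Row $i$ has a tight edge, so $u_i+\bar v\ge-L$. Hence $O(L/\lambda_p)$ values satisfy $u_i+\bar v<K+1$.

If there is such a value, the progression also contains at least $1/(2\lambda_p)$ values with $K+1\le u_i+\bar v\le K+2$, because the corresponding costs are $\tilde O(s)$ and thus below $r$. By (2) and (3), each of these values has relative weight at least

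$$\exp\Big(-\frac2n\sum_j\big(K+4+(v_j-\bar v)_+\big)^p\Big)=\exp(-O(\log\log n)).$$

Therefore $u_i+\bar v\ge K+1$ with probability at least $2\gamma$, for some $\gamma\gtrsim1$. By Chernoff's bound, the rows satisfying this inequality have the required weight w.o.p. They are high whenever $\bar u+\bar v\le K$. Lemma 1 bounds the probability that this inequality or (3) fails. □

Let $\alpha_1=\lambda_1/\lambda_p$. Dirichlet's theorem gives a reduced fraction $a/q$ with $q\le Q^3$ and $|q\alpha_1-a|\le Q^{-3}$. Admissibility implies $q>Q$. The numbers $k\alpha_1$, $0\le k<q$, are within $1/q$ of distinct multiples of $1/q$ modulo 1. Hence

$$\begin{gathered}\text{every half-open arc of }\mathbb R/\mathbb Z\text{ of length }t\ge3/Q\text{ contains at least one}\\ \text{and at most }3tq\text{ of the numbers }k\alpha_1,\ 0\le k<q.\end{gathered}\tag{5}$$

Let $s_0=\lfloor1/(p\max_k\lambda_k)\rfloor$, so that $s_0\gtrsim s$.

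**Lemma 4.** *Fix a skeleton with $u_i+v_j\le L/2$ for all $i,j$. Let $(i,j)\notin E$ join a high row to a high column, and let $b\in\{0,\dots,s_0\}^{p-1}$. There is a cost vector $c$ such that $c'=b+ke^1$ with $0\le k<Q^3$, and*

$$\eta<\lambda^Tc-u_i-v_j\le4\eta.$$

*Its conditional probability lies between $1/(ns^p)$ and $2/(ns^p)$.*

**Proof.** By (5), we can choose $k$ and an integer $c^p$ satisfying the inequalities. The first $p-1$ coordinates contribute at most $1+\lambda_1Q^3\le2\le u_i+v_j$ to $\lambda^Tc$. Thus $0\le c^p\lesssim s$, and $c$ is a possible cost vector. The bounds on the probability follow from Lemma 2, (2) and $(r+1)^p=ns^p$. □

To *test* $(i,j)$ with value $b$ means to fix such a vector $c$ and check whether $c(i,j)=c$. If so, the edge is a *link*.

## 4. Cheap alternating paths

Links are rare, since a row has on average only $O(s^{-p})$ of them. We compensate for this by showing that many pairs of vertices are joined by cheap alternating paths in $E$. The proof compares two facts. A small random discount changes the optimal assignment substantially (Lemma 5), and isolated short cycles cannot account for the change (Lemma 6).

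Let $\tau=B^{-1}$, $\rho=B^{-4}$ and $\tilde w=\min\{w,L\}$. Mark each edge with probability $\rho$, independently of everything else. Let $\chi$ be the indicator of the marks, and let $\Phi=\min_{x\in X}(\tilde w(x)-\tau\chi(x))$.

**Lemma 5.** *There is $h_0\gtrsim nB^{-6}$ such that, w.o.p. over the costs, the inequality*

$$\Phi\le F(\lambda)-\tau\rho n-\tau h_0\tag{6}$$

*holds with probability at least $0.9$ over the marks.*

**Proof.** Let $\Phi_i$ be the optimal value when only the marks in rows $1,\dots,i$ are used. Fix $i$. Let $V_j$ be the optimal value of that problem after deleting row $i$ and column $j$, and put $a_j=V_j+\tilde w(i,j)$. Then

$$\Phi_{i-1}=\min_ja_j,\qquad\Phi_i=\min_j\big(a_j-\tau\chi(i,j)\big).$$

Let $\pi$ be the probability that the two smallest $a_j$ differ by at most $\tau/2$. Considering the marks on these two entries gives

$$\mathbb E(\Phi_{i-1}-\Phi_i)\ge\tau\rho+\tfrac12\tau\rho(1-\rho)\pi.\tag{7}$$

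We claim that $\pi\gtrsim\tau^2$. Let $V^*=\min_jV_j$. By Lemma 1(ii) and weak duality, w.o.p. $\min_ja_j\le V^*+L/2$. So, with probability at least $1/2$, the other rows are such that this event has conditional probability at least $1/2$. Condition on such rows. The $a_j$ are then independent, and by (2) each is at most $V^*+L/2$ with probability $\tilde O(1/n)$.

Divide $[V^*,V^*+L/2]$ into $O(L/\tau)$ intervals of length at most $\tau/2$. One of them, $I$, contains the minimum with probability $\pi_I=\Omega(\tau/L)$. Let $\pi_0$ be the probability that no $a_j$ lies below $I$, and let $\nu$ be the expected number of $a_j$ in $I$ given this event. Then $\pi_I\le\pi_0\min\{\nu,1\}$. Given the event, the number of $a_j$ in $I$ is a sum of independent indicators whose means are $\tilde O(1/n)=o(\min\{\nu,1\})$. It is therefore at least 2 with probability $\Omega(\min\{\nu,1\}^2)$. Hence the two smallest values lie in $I$ with probability $\Omega(\pi_I^2)$, which proves the claim.

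Summing (7) gives $\mathbb E\Phi\le\mathbb E\Phi_0-\tau\rho n-2\tau h_0$ for some $h_0\gtrsim n\rho\tau^2=nB^{-6}$. Changing one row, including its marks, changes $\Phi$ and $\Phi_0$ by at most $L+1$. By the bounded differences inequality [19], both are w.o.p. within $n^{0.6}=o(\tau h_0)$ of their means.

By Lemma 1(ii), an optimal dual solution for $w$ is w.o.p. feasible for $\tilde w$, and then $\Phi_0=F(\lambda)$. So (6) holds w.o.p. over costs and marks together. Markov's inequality completes the proof. □

Let $S$ be a set of vertices and let $j\notin S$ be a column. Define $A_S(j)$ as the set of rows $i\notin S$ for which $E-S-\{i,j\}$ has a perfect matching of reduced cost at most $\eta$. Call $j$ *$S$-confined* if $|A_S(j)|<B^8$.

**Lemma 6.** *The following holds w.o.p. Let $|S|\le5nB^{-8}$, and let $M$ be a tight perfect matching of $E-S$. Then $E-S$ does not contain $k=\lceil nB^{-7}\rceil$ vertex-disjoint $M$-alternating cycles, each of reduced cost at most $\eta$ and with only $S$-confined columns.*

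**Proof.** We may restrict attention to skeletons with $u_i+v_j\le L/2$ for all $i,j$. Suppose such cycles exist, and fix a tight rooted tree. From each cycle select an edge that is not tight, if there is one. Otherwise select an edge outside the tree.

Deleting the $k$ selected edges gives a skeleton with the same $u,v$. Each cycle still has a tight perfect matching on its vertices. Hence, in the new skeleton, each selected pair $(i,j)$ satisfies $i\in A_S(j)$. Moreover, $j$ remains $S$-confined, because deleting edges cannot enlarge $A_S(j)$.

For a given new skeleton and a given $S$, at most $nB^8$ pairs have these two properties. By (2) and (4), restoring one edge multiplies the probability of the skeleton by $\tilde O(1/n)$, after summing over its possible cost vectors. The probabilities of the new skeletons sum to at most 1. The probability in question is therefore at most

$$(2n+1)^{5nB^{-8}}\binom{nB^8}{k}\big(\tilde O(1/n)\big)^k\le(2n+1)^{5nB^{-8}}\big(\tilde O(B^{15}/n)\big)^k\le e^{-k}.\qquad\square$$

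**Definition 4.** Let $M$ be a tight matching. A *bridge* is an $M$-alternating path in $E$ from a column to a row that begins and ends with an edge of $M$, contains at most $B^8$ edges of $M$, and has reduced cost at most $\eta$.

We select bridges greedily. A vertex is *saturated* once it lies on $B^{17}$ selected bridges. We repeatedly select a bridge that avoids the saturated vertices and has a new pair of ends. We stop when $nB$ bridges have been selected or no further bridge is available. This takes polynomial time, using shortest paths with a bounded number of arcs.

**Proposition 1.** *W.o.p., for every tight matching $M$ with at most $\sqrt n$ uncovered vertices, the greedy procedure selects $nB$ bridges.*

**Proof.** Assume the conclusions of Lemmas 1, 5 and 6, and suppose that the procedure stops early. Let $\mathcal P$ be the set of pairs of ends of the selected bridges, so that $|\mathcal P|<nB$. Let $S$ consist of the saturated vertices, their partners in $M$, and the uncovered vertices. Then $|S|\le5nB^{-8}$, and every bridge avoiding $S$ has its pair of ends in $\mathcal P$.

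If $i\in A_S(j)$, the symmetric difference of the corresponding matching with $M$ contains an alternating path from $j$ to $i$ that avoids $S$ and has reduced cost at most $\eta$. Either this path is a bridge, or it has $B^8$ initial segments that are bridges. Thus a column outside $S$ that is not $S$-confined occurs in at least $B^8$ pairs of $\mathcal P$. There are at most $nB^{-7}$ such columns.

We can choose the marks so that

- (6) holds;
- $\chi(M)\le\rho n+n^{0.6}$;
- only $\tilde O(\rho^2nB)=\tilde O(nB^{-7})$ pairs of $\mathcal P$ have their two ends incident with two distinct marked edges of $E$.

Indeed, each condition has probability at least $0.9$. For the last one, use the degree bound and Markov's inequality.

Let $x^*$ attain $\Phi$, and let $h$ be the number of marked edges in $x^*\setminus M$. Put $\omega(i,j)=\tilde w(i,j)-u_i-v_j\ge0$. Every edge with $\omega\le\eta$ belongs to $E$ and has $\omega=\bar w$. By (6),

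$$\tau h\ge\tau\big(\chi(x^*)-\rho n-n^{0.6}\big)\ge\omega(x^*)+\tfrac12\tau h_0.$$

Therefore $h\gtrsim nB^{-6}$ and $\omega(x^*)\le\tau h$.

Traverse the components of $x^*\triangle M$, with the edges of $x^*$ directed from rows to columns. With at most $\sqrt n$ exceptions, each of the $h$ marked edges $e$ is followed by a next one, $f$. Here $f=e$ if $e$ is the only one on its cycle. The segments strictly between $e$ and $f$ are vertex-disjoint, and each begins and ends with an edge of $M$. Discard a segment if

- its $\omega$-cost, plus $\omega(e)+\omega(f)$, exceeds $\eta$;
- it meets $S$;
- it has more than $B^8$ edges of $M$; or
- it contains a column that is not $S$-confined.

The first rule discards at most $2\tau h/\eta=o(h)$ segments. The others discard $O(nB^{-7})=o(h)$.

At least $h/2$ segments remain. They are bridges avoiding $S$, so their pairs of ends are in $\mathcal P$. By the choice of the marks, $\tilde O(nB^{-7})$ of them have $e\ne f$. By Lemma 6, at most $nB^{-7}$ have $e=f$. This contradicts $h\gtrsim nB^{-6}$. □

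## 5. Attaining a prescribed objective vector

We first give a rounding lemma in the spirit of [10].

**Lemma 7.** *Let $d_1,\dots,d_N\in\mathbb R^q$ and $0\le\theta\le1$. In polynomial time one can find a union $I$ of $O(q\log 2N)$ intervals of $\{1,\dots,N\}$ such that $\sum_{l\in I}d_l$ differs from $\theta\sum_ld_l$, in each coordinate, by at most $q$ times the largest absolute entry in that coordinate.*

**Proof.** Maintain a partition into intervals, each with a weight in $[0,1]$. Start with one interval of weight $\theta$. In each round, halve every interval of fractional weight that is not a singleton. Then change the fractional weights to a vertex of the polytope of weights that preserve the weighted sum. At most $q$ weights remain fractional. After $\lceil\log_2N\rceil$ rounds they belong to singletons, and we round them to zero. □

**Definition 5.** A point $a\in\mathbb Z^{p-1}$ is *flat* for $\lambda$ if $\operatorname{conv}Y$ contains

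1. a point $y$ with $y'=a$ and $\lambda^Ty=F(\lambda)$, and
2. for each $k<p$ and each sign, a point $y$ with $y'=a\pm Re^k$ and $\lambda^Ty\le F(\lambda)+RB^{-25}$.

**Theorem 2.** *Assume (1). W.o.p. the following holds for every admissible $\lambda$ and every $a$ that is flat for $\lambda$. If $y\in\mathbb Z^p$ satisfies*

$$\|y'-a\|_\infty\le s,\qquad\frac1m\le\frac{\lambda^Ty-F(\lambda)}{\lambda_p}\le1,\tag{8}$$

*then $z(x)=y$ for at least $2^{m/2}$ assignments $x$. A deterministic polynomial time algorithm finds one of them from $\lambda$, $a$, $y$ and the costs.*

**Proof.** There are polynomially many possible triples $(\lambda,a,y)$, so we fix one. To *switch* an alternating path or cycle means to take its symmetric difference with the matching.

The construction has six steps. Steps 1–3 use only the frame, with a fixed rule for breaking ties. Flatness serves only to show that the linear programmes in Steps 1 and 2 are feasible. We do not condition on it.

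**Step 1: a coarse matching.** Find a convex combination of at most $p$ tight assignments whose $c'$-value is $a$. It exists by the first condition of Definition 5.

Merge these assignments one at a time, as follows. To approximate $(1-\theta)M_1+\theta M_2$, list the edges of $M_1\triangle M_2$ along its components. Apply Lemma 7 to the vectors $\pm(c'(e),1)$, with the plus sign on $M_2$. Switch the selected edges in $M_1$. Then delete $O(\log n)$ edges, at the ends of the selected intervals and of the partly selected components, to restore a matching.

The result is a tight matching with $O(\log n)$ uncovered vertices and $c'$-value $a+\tilde O(s)$. Its symmetric difference with a tight assignment contains disjoint augmenting paths that pair up the uncovered vertices. Switch those with at most $3B^{19}$ matching edges, and call the new matching $M$. Then

$$c'(M)=a+\tilde O(B^{19}s).$$

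On each remaining augmenting path, take the initial segment that starts at the uncovered row and contains $B^{19}$ rows. Take also the final segment that ends at the uncovered column and contains $B^{19}$ columns. These segments are disjoint, and we call them *handles*. By switching part of a handle, we can move the uncovered row or column to any of these $B^{19}$ positions.

**Step 2: blocks.** For each $k<p$ and each sign, find a fractional matching $\bar x$ in $E$ with

$$|\bar x|\ge n-RB^{-24},\qquad\bar w(\bar x)\le RB^{-25},\qquad\|c'(\bar x)-(a\pm Re^k)\|_\infty\le RB^{-24}.\tag{9}$$

One such $\bar x$ comes from the second condition of Definition 5 by dropping the edges outside $E$. Their total fractional weight is at most $RB^{-25}/\eta$. By Lemma 1(ii), each of them has $c'(e)=\tilde O(s\bar w(e)/\eta)$. Since $s/\eta\lesssim s^{2.1}$ and $B\ge s^3$, (9) follows.

Replace $\bar x$ by a convex combination $\sum_l\zeta_lx^l$ of at most $p+2$ matchings in $E$, with the same size, reduced cost and $c'$-value. From each $x^l$ drop the $O(\log n)$ edges meeting a vertex not covered by $M$.

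Regard the edges of $M$ as *nodes*. For a given $x^l$, the *successor* of a node $f$ is the node whose column is matched by $x^l$ to the row of $f$, if there is one. Let $d(f)$ be the $c'$-value of the edge of $x^l$ in the row of $f$ (zero if there is none), minus $c'(f)$. Then $\sum_fd(f)=c'(x^l)-c'(M)$.

List the nodes along the paths and cycles of the successor relation. Cut this list into *blocks*. A block ends

- at a node without a successor,
- when it has $B^{55}$ nodes, or
- when the reduced cost of the edges of $x^l$ in its rows exceeds $\eta$.

Each block has reduced cost at most $2\eta$. By (9), the numbers $N_l$ of blocks satisfy

$$\sum_l\zeta_lN_l=O(RB^{-24}).\tag{10}$$

Altogether there are $O(1)$ lists.

**Step 3: bridges.** Select $nB$ bridges for $M$ by Proposition 1.

All objects constructed so far depend only on the frame. By Lemma 3, the following hold w.o.p.

(a) Each initial handle has at least $B^{18}$ high rows, and each final handle has at least $B^{18}$ high columns.

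(b) Every run of $\lceil\gamma^{-1}\log^2n\rceil$ consecutive nodes in a list contains a high row and a high column.

(c) At least $\gamma^2nB$ selected bridges have two high ends.

For (c), first give each row the number of selected bridges ending there, divided by $B^{17}$, as its weight. Then apply the column version of the lemma to the bridges that end at a high row. This is allowed because the high rows are constant on column classes.

From now on we condition on a skeleton for which Steps 1–3 succeed and for which (a)–(c), (8) and the bounds of Lemma 1 on $E,u,v$ hold. "Bridge" will mean one of the bridges in (c). No pair will be tested twice, so by Lemma 2 each test is independent of the earlier ones.

**Step 4: expansion.** We maintain a set $W$ of used vertices, initially those of the handles. A bridge is *available* if it avoids $W$. While $|W|\le n^{0.92}$, at most $B^{17}|W|\le n^{0.93}$ bridges are unavailable.

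An *expansion* starts from a *generation* of $B^{18}$ high rows in $W$. Process the rows $i$ of the current generation in turn. Test, with value $0$, the pairs $(i,j)\notin E$ for which $j$ starts an available bridge, and stop at the first link. If $(i,j)$ is a link, the ends of the available bridges starting at $j$ join the next generation, and the vertices of these bridges join $W$. Stop adding rows when the next generation is twice as large as the current one.

A row contributes at most $B^{17}$ new rows. Any given test is reached with probability at least $1-2s^{-p}\ge1/2$. Only $\tilde O(B^{17})$ bridges are excluded by the condition $(i,j)\notin E$. Hence, given the past, the expected contribution of a row is

$$\Omega\big(\gamma^2nB/(ns^p)\big)\ge4.$$

By the Chernoff bound for adapted variables, the generation doubles except with probability $e^{-\Omega(B)}$.

Stop at the first generation with at least $n^{0.9}$ rows. The expansion adds $O(n^{0.9}B^8)$ vertices to $W$. Each final row is reached from a starting row by an alternating path made of $O(\log n)$ links and bridges. Switching this path changes $c'$ by $\tilde O(B^8s)$. By the pigeonhole principle, at least $n^{0.8}$ final rows share both their starting row and their change in $c'$. These rows are the *outcome* of the expansion. Expansions from columns are defined symmetrically.

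For each of the $O(\log n)$ remaining augmenting paths, expand from its two handles, using (a). This gives a set $U_l$ of high rows and a set $V_l$ of high columns.

We construct further pairs $(U_l,V_l)$ until there are $m$. Choose $B^{18}$ disjoint available bridges, add them to $W$, and expand from their end rows. Call the bridge that gives rise to the outcome a *winner*. Repeat this $B^{18}$ times. Then expand from the initial columns of the $B^{18}$ winners. One winner now has an outcome at each end, and these outcomes form the new pair. Switching that winner uncovers its two ends.

There are at most $m(B^{18}+2)$ expansions, so $|W|\le n^{0.91}$ throughout. Each tested pair consists of a vertex being processed and a vertex outside the current $W$. No pair is therefore tested twice. Moreover, the vertices of the outcomes have not been processed.

Now choose any $i_l\in U_l$ and $j_l\in V_l$ for $l=1,\dots,m$. Switching the corresponding disjoint paths turns $M$ into a matching whose uncovered vertices are exactly the $i_l$ and $j_l$. Its reduced cost is $\tilde O(m\eta)$. Its $c'$-value $a^*$ does not depend on the choice, and $\|a^*-y'\|_\infty\le B^{20}$.

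**Step 5: correction.** Put

$$\Delta=y'-a^*-m\lfloor s_0/2\rfloor(1,\dots,1),$$

so that $\|\Delta\|_\infty\le B^{21}$. An *item* is a run of consecutive nodes of one block, of one of two kinds.

- A *cycle item* is a union of complete cycles of the successor relation.
- A *path item* is a path of successors whose first column and last row are high.

Switching a cycle item leaves all its vertices covered. Switching a path item uncovers its two ends. The *type* of an item is its kind together with the change in $c'$ caused by switching it. There are $\tilde O((B^{55}s)^{p-1})\le n^{0.01}$ types.

Call a type *rare* in a list if it occurs in fewer than $n^{0.95}$ blocks of that list. At most $n^{0.96}$ blocks of a list contain an item of a rare type.

For each $k<p$, take the lists belonging to $k$ and to the sign of $\Delta_k$. Give every block of the list of $x^l$ the weight $\zeta_l|\Delta_k|/R$. By (10), the total weight is $O(B^{-3})\le1$. By (9), the weighted sum of the $d$-values of the blocks is $\Delta+o(1)$. Removing the blocks that contain a rare type changes this sum by

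$$\tilde O\big(n^{0.96}\cdot B^{55}s\cdot B^{21}/R\big)=o(1).$$

By Carathéodory's theorem, at most $p$ of the remaining blocks, with weights in $[0,1]$, have the same weighted sum. Apply Lemma 7 to each of them. This gives $O(\log n)$ intervals whose $d$-values sum to $\Delta+\tilde O(s)$.

Each interval consists of complete cycles and at most two paths. By (b), removing $\tilde O(1)$ nodes from the ends of such a path leaves either a path item or nothing. We thus obtain $O(\log n)$ items, none of a rare type, whose changes in $c'$ sum to $\Delta+\tilde O(s)$.

For each of these items, choose $\lceil n^{0.9}\rceil$ *copies*, that is, items of the same type. We can choose all copies disjoint from each other and from $W$. Indeed, each type occurs in $n^{0.95}$ disjoint blocks, and fewer than $n^{0.92}$ vertices are ever excluded. Switch one copy of each cycle item.

**Step 6: closing.** Let $t=O(\log n)$ be the number of path items. We use one copy of each and complete the assignment with $m+t$ edges outside $E$. The $c'$-values of these edges must sum to a known vector, which equals $m\lfloor s_0/2\rfloor(1,\dots,1)+\tilde O(s)$. Let $b$ be this vector divided by $m+t$ and rounded down. Its entries lie in $[s_0/4,3s_0/4]$.

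None of the pairs considered below contains a processed vertex, so none has been tested.

For $l\le t$, consider the copies of the $l$th path item. Test, with value $b$, the pairs joining $U_l$ to their initial columns and the pairs joining their final rows to $V_l$. Each copy has a link at both ends with probability at least $n^{-1/2}$, independently of the others. So w.o.p. some copy does. Switch it and add its two links.

For $t<l<m$, test the pairs of $(U_l\times V_l)\setminus E$ with value $b$. W.o.p. at least $n^{1/2}$ of them are links. A link, together with the paths leading to its ends, changes the full objective vector by $\tilde O(B^{19}s)$. There are at most $n^{0.01}$ possible changes. Keep two links that give the same change, and use either one.

Finally, let $(i,j)\in(U_m\times V_m)\setminus E$. Let $M_{ij}$ be the resulting matching, in which only $i$ and $j$ are uncovered, and put $c=y-z(M_{ij})$. Then $c'=b+O(mQ^3)$, so $c'\in\{0,\dots,s_0\}^{p-1}$. Since $F(\lambda)=\sum_iu_i+\sum_jv_j$, we also have

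$$\lambda^Tc-u_i-v_j=\lambda^Ty-F(\lambda)-\bar w(M_{ij}).$$

Here $0\le\bar w(M_{ij})\lesssim m\eta=\lambda_p/m^2$. By (8), the right-hand side lies in $(\eta,\lambda_p]$.

As in Lemma 4, $c$ is therefore a possible cost vector for $(i,j)$, with conditional probability at least $1/(ns^p)$. There are at least $n^{1.6}/2$ such pairs, and they are independent. So w.o.p. one of them has exactly the required cost vector. Adding it gives an assignment with objective vector $y$.

The choices for $t<l<m$ give $2^{m-t-1}\ge2^{m/2}$ different assignments with this vector. Each step is deterministic and takes polynomial time. □

## 6. Counting the nondominated points

Let $pD/s$ be the expected optimal value of the assignment problem whose independent costs have distribution function $t^p/(p!\,n)$ and are then truncated at $L$. This defines $D$. The row minima and the truncation show that $ns\lesssim D\lesssim ns$.

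For $a\in\mathbb R^{p-1}$ with positive entries, put

$$g(a)=\min\{y_p:(a,y_p)\in P\},\qquad g_0(a)=\frac{D^p}{a_1\cdots a_{p-1}}.$$

We work in the boxes $\mathcal B=[D/T^p,DT]^{p-1}$ and $\mathcal B^+=[D/(2T^p),2DT]^{p-1}$.

**Lemma 8.** *W.o.p., $\sigma=(1+o(1))pD$, and the following hold for every $a\in\mathcal B^+$.*

*(i) $g(a)=g_0(a)+\tilde O(D/s)$.*

*(ii) Every subgradient of $g$ at $a$ is within distance $s^{-0.45}$ of $\nabla g_0(a)$.*

**Proof.** Write $c(e)=\lfloor\xi(e)\rfloor$ with $\xi(e)$ uniform in $[0,r+1)^p$. For every balanced $\lambda$, the variable $\min\{\lambda^T\xi(e),L\}$ has the distribution used to define $D$. It differs from $\min\{w(e),L\}$ by $\tilde O(1/s)$. Bounded differences and Lemma 1(ii) therefore give, w.o.p.,

$$F(\lambda)=pD/s+\tilde O(n/s).$$

A net of polynomial size extends this to all balanced $\lambda$ simultaneously. Equal weights give the assertion about $\sigma$.

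For $\alpha\in\mathbb R^{p-1}_{\geqq}$, let $f(\alpha)=\min_{y\in Y}(\alpha^Ty'+y_p)$ and $f_0(\alpha)=pD\prod_k\alpha_k^{1/p}$. By homogeneity, $f(\alpha)=f_0(\alpha)+\tilde O(D/s)$ whenever $(\alpha,1)$ is proportional to a balanced vector. By duality,

$$g(a)=\sup_{\alpha\geqq0}\big(f(\alpha)-\alpha^Ta\big),$$

and the maximizers are the negatives of the subgradients.

The function $f_0(\alpha)-\alpha^Ta$ has maximum $g_0(a)$, attained at $\alpha^0=-\nabla g_0(a)$, where $\alpha^0_k=g_0(a)/a_k$. On the ball of radius $s^{-0.45}$ around $\alpha^0$, every vector $(\alpha,1)$ is proportional to a balanced vector. With $J$ the all-ones matrix, the Hessian of $f_0$ is

$$f_0(\alpha)\operatorname{diag}(\alpha)^{-1}\big(p^{-2}J-p^{-1}I\big)\operatorname{diag}(\alpha)^{-1}.$$

The eigenvalues of the middle matrix are at most $-p^{-2}$. Thus, on the boundary of the ball, $f_0(\alpha)-\alpha^Ta$ is below its maximum by an amount $\gtrsim Ds^{-0.9}$, which is much larger than the error $\tilde O(D/s)$. The concave function $f(\alpha)-\alpha^Ta$ therefore has all its maximizers inside the ball. Both assertions follow. □

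For $a\in\mathcal B^+$ all subgradients are negative, so $(a,g(a))\in\operatorname{conv}Y$.

For an integer point $a\in\mathcal B$, let $-\alpha(a)$ be the lexicographically smallest subgradient. It can be computed by linear programming, and $(\alpha(a),1)$ is a facet normal of $P$. Let $\lambda(a)$ be its balanced multiple. The vertices of $P$ lie in $\{0,\dots,nr\}^p$, so Cramer's rule gives the first condition of Definition 2.

Call $a$ *regular* if $\lambda(a)$ is admissible, $a$ is flat for $\lambda(a)$, and $\lceil g(a)\rceil-g(a)\ge3/m$.

**Lemma 9.** *If the conclusions of Lemma 8 hold, then all but $o(D^{p-1})$ integer points of $\mathcal B$ are regular.*

**Proof.** We count the exceptions on each of the $\tilde O(D^{p-2})$ lattice lines parallel to a coordinate axis.

*Admissibility.* In the relevant range, the values of $\alpha_1$ excluded by Definition 2 form $\tilde O(Q^2)$ intervals of total length $\tilde O(Q^{-2})$. Enlarge each of them by $s^{-0.45}$ on both sides. By Lemma 8, $\lambda(a)$ can fail to be admissible only if $g_0(a)/a_1$ lies in an enlarged interval. This quantity is monotone in $a_1$, with derivative of absolute value $\gtrsim1/D$. So the number of exceptions on a line in direction $e^1$ is

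$$\tilde O\big(DQ^{-2}+DQ^2s^{-0.45}+Q^2\big)=\tilde O(D/m).$$

*Flatness.* The second differences $g(a+Re^k)+g(a-Re^k)-2g(a)$ are nonnegative. Along a line in direction $e^k$ their sum telescopes to $\tilde O(R^2)$, because the slopes of $g$ on $\mathcal B^+$ are $\tilde O(1)$. Only $\tilde O(RB^{25})=\tilde O(D/m)$ of them exceed $RB^{-25}$.

If all $p-1$ second differences at $a$ are at most $RB^{-25}$, then $a$ is flat. Indeed, they bound the excess of $g(a\pm Re^k)$ over the supporting hyperplane, and $\lambda_p\le1$.

*Rounding.* Let $a$ have an admissible weight vector and second differences at most $RB^{-25}$. Take $q\le Q^3$ as in (5). By convexity,

$$0\le g(a+ke^1)-g(a)+k\alpha_1(a)\le kB^{-25}\qquad(0\le k<q).$$

By (5), only $O(q/m)$ of these $q$ points have $\lceil g\rceil-g<3/m$. On each line in direction $e^1$, cover all such points $a$ by disjoint windows of this form, always starting at the first one not yet covered. This gives $\tilde O(D/m)$ exceptions per line. □

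**Lemma 10.** *W.o.p., only $o(D^{p-1})$ points $y\in Y_N\cup Z_N$ have $y_p=\max_ky_k$ and $y'\notin\mathcal B$.*

**Proof.** Let $b\in\{0,\dots,r\}^p$ satisfy $\prod_k(b_k+1)\ge s^p\log^3n$. Each edge has cost at most $b$ in all coordinates with probability at least $\log^3n/n$. By Hall's theorem and a union bound, w.o.p. these edges contain an assignment, simultaneously for all such $b$.

Let $y\ne0$ belong to $Y_N\cup Z_N$. Its coordinates are at most $nr$. Put $b_k=\max\{0,\lceil y_k/n\rceil-1\}$. An assignment with all edge costs at most $b$ would dominate $y$, so $\prod_k(b_k+1)<s^p\log^3n$. Hence

$$\prod_k(y_k+1)\le V:=2^p(ns)^p\log^3n.$$

The row minima give $D=\Omega(ns)$, so $V=O(D^p\log^3n)$.

Within each of $Y_N$ and $Z_N$, a point is determined by $y'$. Suppose that the largest entry of $y'$ is $t>DT$. Since $y_p\ge t$, the other $p-2$ entries of $y'$ satisfy $\prod(y_k+1)\le V/t^2$. There are at most $(V/t^2)(1+\log V)^{p-2}$ choices for them. Summing over $t$ and over the position of the largest entry gives

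$$O\big(V\log^{p-2}n/(DT)\big)=o(D^{p-1})$$

points.

In the remaining case, all entries of $y'$ are at most $DT$ and one is below $D/T^p$. There are $O((DT)^{p-2}D/T^p)=o(D^{p-1})$ such vectors. □

**Proof of Theorem 1.** Assume the conclusions of Theorem 2 and Lemmas 8–10. For regular $a$, the point $y(a)=(a,\lceil g(a)\rceil)$ satisfies (8) with $\lambda=\lambda(a)$. Hence $y(a)\in Y$.

Let $G_p$ consist of the points $y(a)$ for which $a$ is regular and

$$g_0(a)\ge(1+s^{-0.4})\max_ka_k.$$

By Lemma 8, the last coordinate of such a point is strictly the largest, and $\alpha_k(a)\ge1$ for all $k<p$. Thus

$$g(a-e^k)\ge g(a)+1>\lceil g(a)\rceil.$$

It follows that $y(a)-e^k\notin P$ for $k<p$. This also holds for $k=p$, by the definition of $g$. Hence $G_p\subset Y_N\cap Z_N$. Define $G_1,\dots,G_{p-1}$ by exchanging the objectives, and let $G$ be the union of these $p$ disjoint sets.

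(i) Consider the region

$$\mathcal A=\big\{a\in\mathbb R^{p-1}_{\geqq}:\ (\max_ka_k)\,a_1\cdots a_{p-1}\le1\big\}.$$

Write the largest coordinate as $t$ and the others as $t\theta_k$. Integration over $t$ gives

$$\operatorname{vol}\mathcal A=\int_{[0,1]^{p-2}}\prod_k\theta_k^{-(p-1)/p}\,d\theta=p^{p-2}.$$

The region is closed under decreasing coordinates. So the number of integer points in the intersection of $\mathcal B$ with a dilate of $\mathcal A$ differs from the volume of that intersection by $O((DT)^{p-2})$. Since $T\to\infty$, Lemma 9 gives

$$|G_p|=(1+o(1))\,p^{p-2}D^{p-1}.$$

Conversely, let $y$ belong to $Y_N$ or to $Z_N$, with $y_p=\max_ky_k$. By Lemmas 9 and 10, $a=y'$ is regular, apart from $o(D^{p-1})$ exceptions. Since $y(a)\in Y$, we then have

$$\max_ka_k\le y_p\le\lceil g(a)\rceil=(1+o(1))\,g_0(a).$$

Thus $a\in(1+o(1))D\mathcal A$. Each of $Y_N$ and $Z_N$ therefore has at most $(1+o(1))p^{p-2}D^{p-1}$ points whose last coordinate is largest.

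Summing over the $p$ objectives shows that $|G|$, $|Y_N|$ and $|Z_N|$ all equal $(1+o(1))(pD)^{p-1}$. By Lemma 8, this is $(1+o(1))\sigma^{p-1}$.

(ii) Given $y\in G$, place its largest coordinate last, compute $\lambda(y')$, and apply Theorem 2 with $a=y'$.

(iii) By symmetry, let $y=y(a)\in G_p$, and put $\lambda=\lambda(a)$. Define the *height* of a point $\hat y$ as $(\lambda^T\hat y-F(\lambda))/\lambda_p$. The height of $y$ is at least $3/m$.

In each of the $2^{p-1}$ open orthants with apex $a$, choose $q$ consecutive integer points in direction $e^1$, all within distance $s$ of $a$. By (5), one of them is the projection of an integer point $\hat y$ with height in $[1/m,2/m]$. By Theorem 2, each of these $2^{p-1}$ points $\hat y$ is the image of at least $2^{m/2}$ assignments.

The point $a$ is a convex combination of their projections. The same combination of the points $\hat y$ equals $y-te^p$ for some $t\ge1/m$. If $\mu_p>0$, one of them therefore satisfies $\mu^T\hat y<\mu^Ty$. If $\mu_p=0$, the point chosen in the negative orthant does. □

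## 7. Conclusion

For random assignment problems in the range (1), almost all nondominated points are nonsupported, yet almost all can be read off from the polyhedron computed in Phase 1. Ranking needs superpolynomial time to reach them, because each is preceded by large classes of equivalent solutions. Rounding followed by corrections along alternating paths reaches them in polynomial time.

The result has three limitations. It allows a vanishing fraction of exceptional points, so our procedure is not guaranteed to give a complete set of efficient solutions. It is asymptotic and makes no prediction for the instance sizes tested in [3]. Finally, the exponent $\delta$ is small and has not been optimized. We do not determine the largest cost range for which the characterisation holds, nor the behaviour when $r$ is a constant multiple of $n^{1/p}$.
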